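# Interpolation and Amalgamation in Extensions of Orthologic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equational extensions of orthologic have strong amalgamation, the algebraic condition for quantifier-free interpolation in the presence of uninterpreted symbols. There are exactly three nontrivial ones, given by Boolean algebras, weakly distributive ortholattices, and all ortholattices. All three have superamalgamation. Unless P = NP, orthologic is the only one of them with a polynomial-time decision procedure. We also show that a nontrivial extension has refutation-based interpolation exactly when it is weakly distributive.

## 1 Introduction

Guilloud, Gambhir and Kunčak [7] propose orthologic as a basis for interpolation-based verification. It is sound for classical reasoning, decidable in quadratic time [8], and has efficiently computable interpolants. It is also incomplete, and they show that it lacks a refutation-based form of interpolation. This raises the question of which laws can be added to orthologic without losing interpolation.

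We answer this question for the form of interpolation used in SMT solving. The first-order theory of a variety has quantifier-free interpolation exactly when the variety has amalgamation. It retains interpolation after adding uninterpreted symbols, including a unary predicate, exactly when the variety has *strong* amalgamation [3, Theorems 3.2 and 3.5]. Ortholattices have strong amalgamation [2] and even superamalgamation [11].

An ortholattice is *weakly distributive* [12] if every classically unsatisfiable term evaluates to 0 in it. We write BA ⊊ WD ⊊ OL for the varieties of Boolean algebras, weakly distributive ortholattices, and all ortholattices.

**Contributions.**

1. We prove that BA, WD and OL are the only nontrivial varieties of ortholattices with strong amalgamation, and that all three have superamalgamation (Theorem 1).
2. We deduce that, unless P = NP, no consistent proper equational extension of orthologic has both strong amalgamation and polynomial-time validity (Corollary 1).
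3. We show that a nontrivial variety has refutation-based interpolation exactly when it is contained in WD (Theorem 2).

**Preliminaries.** A variety V has *amalgamation* if any B, C ∈ V with a common subalgebra A = B ∩ C embed in some D ∈ V by maps that agree on A. It has *strong amalgamation* if the images can be made to intersect only in A. It has *superamalgamation* if, moreover, every inequality between an element of B and an element of C passes through an element of A. Extensions of algebras are always taken within the variety under discussion.

We write x ⊥ y for x ≤ ¬y. A *partition* is a list of the atoms of a finite Boolean subalgebra, with additional zeros allowed. The ortholattice MOₙ consists of 0, 1 and n pairs of complementary atoms. We identify x ∈ N with (x,0) ∈ N×2. This preserves joins, meets and orthogonality.

We write a ≪ c, and call [a,c] *thin*, if a ≤ c and a ∨ ¬c = 1. An ortholattice is orthomodular exactly when ≪ is equality. If a ≪ c and a ≠ c, then a and c generate the hexagon O₆ = {0, a, c, ¬c, ¬a, 1}.

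Terms are built from literals by ∧ and ∨, and ū is the negation normal form of ¬u. A *partial valuation* v maps literals to an ortholattice so that v(ℓ) ⊥ v(ℓ̄), and extends to terms through ∧ and ∨. The ordinary valuation x ↦ v(x) gives each term u a value at least v(u). A term *vanishes* in V if it is identically 0 there. It is *clean* if none of its subterms, including itself, vanishes.

An *orthoframe* is a set X of points with a symmetric irreflexive relation ⊥. The sets Y^⊥, for Y ⊆ X, form an ortholattice O(X). We identify a point ξ with {ξ}^⊥⊥. Thus ξ ≤ η ∨ η′ exactly when every point orthogonal to η and η′ is orthogonal to ξ.

## 2 Three Varieties with Superamalgamation

**Lemma 1.** *For an ortholattice N the following are equivalent:*

- *(a) N ∈ WD;*
- *(b) each nonzero element is sent to 1 by a homomorphism N → 2;*
- *(c) p ∧ z = 0 = p ∧ ¬z implies p = 0.*

*Proof.* Clearly (b) implies (c). Assume (c), and let p = t(z₁,…,zₙ) ≠ 0. Choose signs one at a time so that q = p ∧ ±z₁ ∧ … ∧ ±zₙ ≠ 0. By induction, each subterm is above q or orthogonal to q, according as these signs make it true or false. Hence t is classically satisfiable, which gives (a).

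Assume (a), and take a variable [x] for each x ∈ N. The formulas [x∧y] ↔ [x]∧[y] and [¬x] ↔ ¬[x] evaluate to 1 in N. If no homomorphism sends p to 1, compactness gives a finite conjunction δ of them with [p] ∧ δ unsatisfiable. This term evaluates to p, so p = 0. ∎

A point s is *simplicial* if no two points non-orthogonal to s are orthogonal to each other.

**Lemma 2.** *If every point of X is non-orthogonal to a simplicial point, then O(X) ∈ WD.*

*Proof.* If s is simplicial and ξ is not orthogonal to s, then s ≤ ξ. So s belongs to exactly one of Z and Z^⊥ for each Z ∈ O(X), and membership of s defines a homomorphism to 2. Condition (b) follows. ∎

**Proposition 1.** *BA, WD and OL have superamalgamation.*

*Proof.* This is classical for BA and due to Miyazaki [11] for OL. Let B, C ∈ WD and A = B ∩ C. Order B ∪ C by the transitive closure of the two orders, so that mixed inequalities pass through A. Let P be the set of its nonzero elements. Let Ω be the set of maps B ∪ C → 2 that are homomorphisms on both B and C.

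Every x ∈ P is sent to 1 by some ω ∈ Ω. Indeed, if x ∈ B, take μ: B → 2 with μ(x) = 1. The set A ∩ μ⁻¹(1) is closed under meets and omits 0. By Lemma 1(b) and compactness, some homomorphism C → 2 sends all of it to 1, and hence agrees with μ on A.

Make P ∪ Ω an orthoframe by setting x ⊥ y if x ≤ ¬y, ω ⊥ x if ω(x) = 0, and ω ⊥ ω′ if ω ≠ ω′. Each ω is simplicial, so O(P ∪ Ω) ∈ WD. Put

x↓ = {y ∈ P : y ≤ x} ∪ {ω : ω(x) = 1}.

Then (x↓)^⊥ = (¬x)↓. The map x ↦ x↓ is an order embedding and preserves the meets of B and of C. It therefore gives a superamalgam. ∎

## 3 Thin Intervals and Vanishing Terms

In Sections 3–5, V is a nontrivial variety with amalgamation. We first show that, if V has enough thin intervals, it is determined by the terms that vanish in it.

**Lemma 3.** *Suppose u does not vanish in V, and let τ ∈ N ∈ V. Some extension of N×2 has a partial valuation v with v(u) ≥ (τ,0) and v(ℓ) ≤ (τ,1) for all literals ℓ.*

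*Proof.* We may assume τ ≠ 0. Let u take a value c ≠ 0 in M ∈ V. Amalgamate N×2 with M×2×2, identifying the partition (τ,0), (0,1), (¬τ,0) with (c,0,0), (¬c,1,0), (0,0,1). If τ = 1, omit the last factor. Use the given valuation in M. ∎

### 3.1 Thin Intervals

If K is a sublattice of a thin interval not containing 0 or 1, then K ∪ ¬K ∪ {0,1} is a subalgebra. It depends only on K, and we call it H(K). We call V *rich* if H(K) ∈ V for every lattice K. In a rich variety, any lattice extension of such a sublattice can be realized in an extension of the ambient algebra, by amalgamating over H(K).

We use the theorem of Day and Ježek [5]: the only nontrivial lattice varieties with amalgamation are the distributive lattices and all lattices.

**Lemma 4.** *Suppose O₆ ∈ V. Then V is rich, or all thin intervals in its members are distributive. If V has strong amalgamation, it is rich.*

*Proof.* The class 𝒦 = {K : H(K) ∈ V} is closed under sublattices, quotients and products, and contains the two-element lattice. So it is a nontrivial variety, and is closed under adjoining new bounds.

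Given an amalgamation problem in 𝒦, adjoin common new bounds a and c, apply H, and amalgamate in V. The thin interval [a,c] of the amalgam belongs to 𝒦 and solves the problem. It is a strong amalgam if the one in V is.

Now apply [5]. Distributive lattices lack strong amalgamation, because two copies of 2×2 over a maximal chain must be identified. ∎

### 3.2 Links

Let K be a finite lattice with at least two elements.

**Definition 1.** A *K-link* in N consists of maps α, β: K → N preserving binary joins and a lattice embedding ω: K → N, such that

- α(1) ⊥ β(1);
- α(k) ∨ β(l) = ω(k∨l) for all k, l;
- α(1) ≤ α(0) ∨ ¬ω(1) and β(1) ≤ β(0) ∨ ¬ω(1).

In particular ω(0) ≪ ω(1).

**Lemma 5.** *Given a K-link, the sets*

A_k = [α(k), ω(k) ∧ ¬β(1)],  B_k = [β(k), ω(k) ∧ ¬α(1)],  C_k = {ω(k)},

*their complements, and {0}, {1} are the congruence classes of a subalgebra S. The quotient W(K) depends only on K.*

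*Proof.* The elements α(0), β(0), ¬ω(1) are pairwise orthogonal. They are nonzero because ω is injective. Each element of a listed set is above some of them and orthogonal to the others, and this pattern identifies its family. Its index is recovered by joining it, or its complement, with ω(0). So the sets are disjoint.

Comparing endpoints shows that joins of elements follow this table:

- A_k ∨ A_l = A_{k∨l};
- A_k ∨ B_l = A_k ∨ C_l = C_k ∨ C_l = C_{k∨l};
- ¬A_k ∨ ¬A_l = ¬A_k ∨ ¬C_l = ¬A_{k∧l}, and ¬C_k ∨ ¬C_l = ¬C_{k∧l};
- A_k ∨ ¬B_l = A_k ∨ ¬C_l = ¬B_l.

The same rules hold with A and B exchanged. Every other join of nonzero classes lies above α(0), β(0) and ¬ω(1), and so is 1. ∎

The maps k ↦ A_k, B_k, C_k form a link in W(K). By the table, K ⊆ F gives W(K) ⊆ W(F), and W(K³) embeds in W(K)³.

We need one auxiliary lattice. Let Λₙ(K) consist of the tuples ⟨e; k₁,…,kₙ⟩ ∈ {0,1,2}×Kⁿ in which e = 2 only if all kᵢ are equal, omitting ⟨1; 1,…,1⟩. This set is closed under componentwise meets and has a top, so it is a lattice. We use ⟨1; 1,…,1⟩ as another name for the top. Level 1 is then a sublattice Kⁿ. The constant tuples at levels 0 and 2 form a sublattice 2×K.

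**Lemma 6.** *If V is rich, then W(K) ∈ V for every such K.*

*Proof.* Call a sublattice K together with elements r, r′ a *fork* if 1_K, r, r′ is a partition and 1_K lies below both 0_K ∨ r and 0_K ∨ r′. Then k ∨ r = ¬r′ and k ∨ r′ = ¬r for all k ∈ K. So K ∪ ¬K ∪ {0, 1, r, r′, ¬r, ¬r′} is a subalgebra S(K), which depends only on K.

First we show S(K) ∈ V. In O₆×O₆, the thin interval [(a,a),(c,c)] has two atoms. Extend it by a copy of K with top (c,c), all of whose elements join with each atom to give (c,c). Then r = (¬c,0) and r′ = (0,¬c) complete a fork.

Next, in O₆×S(K), extend the sublattice {a,c}×K of a thin interval to Λ₂(K). Here (a,k) = ⟨0;k,k⟩ and (c,k) = ⟨2;k,k⟩. Level 1 forms a fork with (¬c,r) and (0,r′). Indeed, the join of ⟨1;0,0⟩ with either element lies above (a,1_K) = ⟨0;1,1⟩, and hence above the top of Λ₂(K).

Amalgamate over this copy of S(K²) with S(K)×S(K). We obtain orthogonal copies α₀ and β of K, with α₀(k) ∨ β(l) = ⟨1;k,l⟩. They satisfy α₀(1) ≤ α₀(0) ∨ (0,r′) and β(1) ≤ β(0) ∨ (0,r′).

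Let g = (¬c,0), which is orthogonal to every element of Λ₂(K). Set α(k) = α₀(k) ∨ g and ω(k) = (1,k) ∈ O₆×S(K). Since g ∨ ⟨0;0,0⟩ ≥ ⟨2;0,0⟩,

α(k) ∨ β(l) = ⟨2; k∨l, k∨l⟩ ∨ g = ω(k∨l).

Also ¬ω(1) ≥ (0,r′). This is a link, and Lemma 5 applies. ∎

### 3.3 Refuting Inequalities

**Lemma 7.** *Let V be rich. Let λ assign arbitrary elements of K to literals, and extend it to terms. For every clean u, some member of V has a K-link and a partial valuation v such that*

v(ℓ) ≤ β(λℓ) *for all ℓ, and* α(λu) ≤ v(u) ∨ α(0).

*Proof.* For a literal u, take W(K), put v(u) = β(λu), and send all other literals to 0.

Let u = u₁ ∘ u₂, where ∘ is ∧ or ∨. Induction gives algebras Nᵢ, links αᵢ, βᵢ, ωᵢ, and partial valuations vᵢ, for i = 1, 2. Let N = N₁×N₂×W(K). Lemma 5 gives a subalgebra S ⊆ N and a homomorphism π: S → W(K)³. Write Aⁱ_k and Bⁱ_k for the elements of the i-th factor of W(K)³.

Let M be an amalgam of W(K)³ and W(Λ₃(K)) over W(K³). Write Â_k and Ĉ_k for the elements with index ⟨2;k,k,k⟩. In M we have

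Aⁱ_k ≤ Â_k ≤ Â₀ ∨ Aⁱ_k,  Â_l ∨ B¹_{k₁} ∨ B²_{k₂} ∨ B³_{k₃} = Ĉ_{l∨k₁∨k₂∨k₃}.  (1)

Moreover Â₁ = A¹₁ ∨ A²₁ ∨ A³₁ and Ĉ₁ = (C₁,C₁,C₁).

Now amalgamate N with S×M over S, embedded by s ↦ (s,πs). In the subalgebra 2×M, define

α(k) = (0, B³_k),  β(k) = (1, Â_k ∨ B¹_k ∨ B²_k),  ω(k) = (1, Ĉ_k).

By (1) and the table, this is a link. Also vᵢ(ℓ) ≤ βᵢ(λℓ) ≤ (1, Bⁱ_{λℓ}) ≤ β(λℓ).

The element τ = (0,Â₀) ∨ α₁(0) ∨ α₂(0) lies below β(0) and is orthogonal to every vᵢ(ℓ). Apply Lemma 3 to u and τ, obtaining v₀. Adjoin the new factor 2 to β and ω, that is, replace them by (β,1) and (ω,1). We still have a link. The join v = v₀ ∨ v₁ ∨ v₂ is a partial valuation with v(ℓ) ≤ β(λℓ).

Put wᵢ = v(uᵢ) ∨ τ. Since v(u) ≥ τ, we have v(u) = w₁ ∘ w₂ for either connective. By induction, wᵢ ≥ αᵢ(λuᵢ) ≥ (0, Aⁱ_{λuᵢ}). So (1) gives wᵢ ≥ (0, Â_{λuᵢ}), and therefore

v(u) ≥ (0, Â_{λu}) ≥ (0, A³_{λu}).

Joining with α(0) = (0,B³₀) gives an element above α(λu). ∎

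**Proposition 2.** *If V is rich, it contains every ortholattice in which all the terms vanishing in V vanish. In particular:*

- *WD ⊆ V;*
- *if h: M′ → M ∈ V is an ortholattice homomorphism with h⁻¹(0) = {0}, then M′ ∈ V.*

*Proof.* Suppose u ≤ w̄ holds in V. Replace vanishing subterms of u and w by 0 and simplify. This preserves their values in every ortholattice under consideration. Either the inequality becomes trivial, or u and w become clean. It then suffices to show that u ≤ w̄ is a lattice law when literals are read as independent variables.

Otherwise λu ≰ λw̄ for some finite lattice K and assignment λ. Apply Lemma 7 to u with K and λ. Apply it also to w with the dual of K and the assignment ℓ ↦ λℓ̄, obtaining ω′ and v′. Amalgamate the two algebras over H(K), so that ω′(k) = ¬ω(k).

We have v(ℓ) ≤ ω(λℓ) and v′(ℓ̄) ≤ ¬ω(λℓ). Hence v ∨ v′ is a partial valuation, and v(u) ⊥ v′(w). Moreover,

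v(u) ≤ ω(λu) ≤ v(u) ∨ ω(0),  v′(w) ≤ ¬ω(λw̄) ≤ v′(w) ∨ ¬ω(1).

Each of v(u) and ω(0) is orthogonal to each of v′(w) and ¬ω(1). So ω(λu) ≤ ω(λw̄), a contradiction.

The first consequence follows because 2 ∈ V. The second is immediate. ∎

## 4 From Non-Transitivity to All Ortholattices

**Proposition 3.** *If V is rich and ≪ is not transitive in some N ∈ V, then V = OL.*

*Proof.* Non-transitivity means that N has elements

a ≪ x,  b ≪ ¬x,  with ¬a ∧ ¬b ≠ 0.  (2)

Both intervals are then nontrivial.

If V ≠ OL, Proposition 2 gives a shortest term t that vanishes in V but not in OL. A proper subterm vanishing in V would vanish in OL and could be deleted. Hence t = t₁ ∧ t₂ with t₁ and t₂ clean.

**Claim.** Write O₆ = {0, a, x, y, y⁺, 1}, with a < x, y = ¬x and y⁺ = ¬a. Some extension of O₆×2 has a partial valuation v with all values below (x,1), such that v(t₁) ≥ (x,0) and v(t₂) ∨ (y,0) ≥ (y⁺,0).

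To prove the claim, let K be the free bounded lattice on the literals, with the antitone involution k ↦ k̄. Write k ⊥ l for k ≤ l̄. Since t does not vanish in OL, t ⊥ t fails.

We define an orthoframe X whose points have a colour and a label.

- For each occurrence i of a subterm of t₁ or t₂, and each k ∈ K, there is a point (i,k) of colour i and label k. Put x = (t₁,t).
- There is one further point a of colour t₁, with label t.
- There are two points y and y⁺ of a new colour, with labels 0 and t.

Two points are orthogonal when their colours differ and their labels are orthogonal. In addition, we declare a ⊥ y⁺. Points with label 0 are simplicial, so O(X) ∈ WD ⊆ V.

The map k ↦ (i,k) preserves binary joins, and

(j,k) ≤ (j,0) ∨ (i,k),  y⁺ ≤ y ∨ (t₂,t).  (3)

Let w = {(i,k) : i ≠ t₁, k ⊥ t}. Then

x^⊥ = w ∪ {y},  a^⊥ = w ∪ {y,y⁺},  w^⊥ = {(t₁,k) : k ≤ t} ∪ {a,y,y⁺}.

These equalities give a < x, y < y⁺, and

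¬x = y∨w,  ¬a = y⁺∨w,  ¬y = x∨w,  ¬y⁺ = a∨w,  ¬w = a∨y.

So a, x, y, y⁺, w generate O₆×2, with w = (0,1).

For each occurrence i of a literal ℓ, take the partial valuation sending ℓ to (i,ℓ) and all other literals to 0. For each other occurrence i, apply Lemma 3 to i and (i,0), using a new factor 2 each time. The join v of all these is a partial valuation, and v(i) ≥ (i,0) for every i.

By (3) and induction on i, we have v(i) ≥ (i,i), where the label is the term i read in K. Thus v(t₁) ≥ x and v(t₂) ∨ y ≥ y⁺. All values of v are orthogonal to y. Absorbing the new factors into w proves the claim.

Return to (2). Multiply the algebra of the claim by 2, and amalgamate it with N×2×2 over the copy of O₆×2×2 given by a ≪ x. Do the same for b ≪ ¬x, exchanging t₁ with t₂ and exchanging the last two factors. We obtain partial valuations v and v′ below (x,1,0) and (¬x,0,1), respectively, so v ∨ v′ is a partial valuation. Reading the elements of N in the first factor,

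v(t₁) ≥ x,  v′(t₁) ∨ x ≥ ¬b,  v′(t₂) ≥ ¬x,  v(t₂) ∨ ¬x ≥ ¬a.

Hence (v∨v′)(t) ≥ ¬a ∧ ¬b ≠ 0, a contradiction. ∎

## 5 Failure of Transitivity beyond Weak Distributivity

### 5.1 Keys and Sparks

Suppose s, t, ¬(s∨t) is a partition. *Keys from s to t* are elements k⁺ and k⁻ such that k⁺, k⁻, ¬(s∨t) is a partition and t ≤ s ∨ k^± for both signs.

**Lemma 8.** *If V ⊈ WD and s ≠ 0, then keys from s to t exist in an extension.*

*Proof.* If t = 0, take s and 0. Otherwise, Lemma 1 gives G ∈ V and elements p ≠ 0 and ζ with p ∧ ζ = p ∧ ¬ζ = 0. Amalgamate with G×2, or with G if s ∨ t = 1, identifying s and t with ¬p and p. Take ζ and ¬ζ. ∎

**Definition 2.** A *spark* consists of a partition d₁, d₂, d₃, keys m₁^± from d₂ to d₃, keys m₂^± from d₁ to d₃, and elements κ, z ≤ m₁⁺ such that

κ ⊥ z,  z ≠ 0,  z ≤ κ ∨ m₂⁺.

**Lemma 9.** *If V ⊈ WD and some member of V has a spark, then ≪ is not transitive in some member of V.*

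*Proof.* We construct a copy of MO₃ whose three generators lie above the parts of a partition.

A *cell* is a member of V with a partition b₁, b₂, b₃ and elements uᵢ, sᵢ, zᵢ, for i = 1, 2, 3, satisfying two conditions:

- bᵢ, sᵢ, zᵢ are pairwise orthogonal and lie below uᵢ;
- ¬uᵢ ∨ ¬uⱼ = 1 for i ≠ j.

Cells are closed under products and under permuting the indices. We use two basic cells, in which unspecified sᵢ and zᵢ are 0.

For the first, use p and ζ from Lemma 8. Put b₁ = u₁ = ζ, b₂ = u₂ = ¬ζ, b₃ = 0, and u₃ = z₃ = p.

For the second, multiply the algebra with a spark by 2×2, with new atoms f₁ and f₂. Add keys eᵢ^± from fᵢ to dᵢ. For i = 1, 2, put bᵢ = eᵢ⁺ and uᵢ = bᵢ ∨ mᵢ⁺. Put

b₃ = u₃ = ¬(b₁∨b₂),  z₁ = z,  s₁ = κ,  s₂ = m₂⁺.

Since b₃ ≥ e₁⁻ ∨ e₂⁻ ∨ d₃, the bᵢ form a partition. Furthermore,

¬u₁ ≥ e₁⁻ ∨ f₂ ∨ m₁⁻,  ¬u₂ ≥ e₂⁻ ∨ f₁ ∨ m₂⁻,  ¬u₃ = e₁⁺ ∨ e₂⁺.

The join of any two of these lies above f₁ and f₂, hence above d₁ and d₂, hence above d₃. So this is a cell, and z₁ ≤ s₁ ∨ s₂.

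For a pair {i,j}, multiply two permuted copies of the second cell and one of the first. This gives a cell in which all three z's are nonzero and

zᵢ ∨ zⱼ ≤ sᵢ ∨ sⱼ.  (4)

Take one such cell for each pair {i,j} and each assignment of signs to i and j. Assign the third index either sign. Number these twelve cells by r ∈ ℤ/12 and form their product. Write uᵢʳ, and so on, for elements of factor r, and nᵢʳ for the complement of uᵢʳ within that factor.

For every i and r, add keys from zᵢʳ to nᵢʳ⁺¹. Let aᵢ^± be the join of the keys of index i with that sign, and of the elements sᵢʳ for the cells that assign i that sign. In aᵢ⁺, also include bᵢ = ⋁ᵣ bᵢʳ. For fixed i, all the elements bᵢʳ, sᵢʳ, zᵢʳ, nᵢʳ are pairwise orthogonal. Hence aᵢ⁺ ⊥ aᵢ⁻.

Consider a join aᵢ^± ∨ aⱼ^± with i ≠ j. By (4), it lies above zᵢʳ and zⱼʳ for the cell r assigned to these signs. Through the keys, it lies above nᵢʳ⁺¹ ∨ nⱼʳ⁺¹, which is the unit of factor r+1. In particular it lies above zᵢʳ⁺¹ and zⱼʳ⁺¹. Continuing around the cycle shows that the join is 1.

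Thus the elements aᵢ = aᵢ⁺ generate MO₃. The bᵢ ≤ aᵢ form a partition, and b₃ ≠ 0.

Amalgamate this algebra with a copy of itself along the automorphism aᵢ ↦ ¬aᵢ of MO₃. This gives a second partition cᵢ ≤ ¬aᵢ. Put x = b₁ ∨ c₂, so that b₂ ∨ c₁ ≤ ¬x. We have b₁ ∨ b₂ ≥ ¬a₃ ≥ c₃, and therefore

x ∨ b₂ ≥ ¬a₃ ∨ (c₂∨c₃) ≥ ¬a₃ ∨ a₁ = 1.

Symmetrically, ¬x ∨ b₁ = 1. So b₁ ≪ x and b₂ ≪ ¬x, while ¬b₁ ∧ ¬b₂ = b₃ ≠ 0. This is (2). ∎

### 5.2 Sparks from Thin Intervals

Consider the condition

a ≪ c, p ≤ c and p ∧ a = 0 imply p = 0.  (Q)

**Lemma 10.** *If V is rich, V ⊈ WD, and some N ∈ V violates (Q), then some member of V has a spark.*

*Proof.* Extend 2³, with atoms d₁, d₂, d₃, to an algebra M with keys m₁^± and m₂^± as in Definition 2. The elements m₁⁺ and m₂⁺ are not orthogonal. Otherwise m₁⁺ ≤ ¬(d₁ ∨ m₂⁺) = d₂, contradicting d₃ ≤ d₂ ∨ m₁⁺.

Embed M diagonally in M×M, and let b = (m₁⁺,0) and x = (0,m₁⁺). The intervals [b,¬x] and [x,¬b] are disjoint from each other and from the diagonal. Apply Day's doubling construction [4] to both. This replaces each of their elements y by y₀ < y₁, and we set ¬(yᵢ) = (¬y)₁₋ᵢ.

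The result M′ is an ortholattice mapping onto M×M, with only 0 sent to 0. By Proposition 2, M′ ∈ V. The diagonal M remains a subalgebra. The elements b₀ < b₁ and x₀ < x₁ generate O₆×2, in which the unit of O₆ is the diagonal element m₁⁺. Since m₂⁺ ≰ ¬x, we have b₁ ≤ b₀ ∨ m₂⁺.

Let a, c, p violate (Q) in N. Then a ≠ c. Amalgamate M′ with N×2 over O₆×2, identifying b₀, b₁, m₁⁺ with ¬c, ¬a, 1_N. Take z = p and κ = ¬p, computed in N. Then κ ≥ b₀, so κ ∨ m₂⁺ ≥ ¬p ∨ ¬a = 1_N ≥ z. ∎

### 5.3 Sparks in Orthomodular Lattices

Here V consists of orthomodular lattices and is not Boolean. We use the following standard facts [9].

- Intervals [0,e] of members of V belong to V.
- The elements commuting with e form a subalgebra, on which meeting with e is a homomorphism.
- The four meets ±x ∧ ±y commute with x and y. Let g be the complement of their join. If g ≠ 0, then x∧g and y∧g generate MO₂ in [0,g].

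In particular MO₂ ∈ V, so V ⊈ WD.

A *diagonal* of nonzero orthogonal elements X, Y is a common complement k of X and Y in [0, X∨Y]. Its relative orthocomplement k′ is also a diagonal, and k, k′ are keys in both directions. Diagonals exist in extensions, by amalgamation with MO₂ or MO₂×2.

**Lemma 11.** *V has a non-modular member.*

*Proof.* Suppose not. Let U be an existentially closed member of V containing 2⁵. It contains diagonals of all nonzero orthogonal pairs. Isomorphisms between finite subalgebras of U preserve existential formulas evaluated in U: amalgamate two copies of U along the isomorphism and use existential closedness.

The lattice U has four pairwise orthogonal, pairwise perspective nonzero elements with join 1. By von Neumann's coordinatization theorem [13], it is the lattice of principal right ideals of a regular ring. Joins are thus sums of subgroups, and meets are intersections. Every element other than 0 and 1 has several complements, so the ring has no nontrivial central idempotent and its centre is a field. Hence 2 is zero or invertible in the ring.

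Call (X,Y,k) *admissible* if k is a diagonal of X and Y, and Z = ¬(X∨Y) ≠ 0. Such a triple generates MO₂×2. The elements k and k′ are graphs Γ(f) and Γ(f′) of group isomorphisms X → Y, and f − f′ is bijective. For any diagonal c = Γ(h) of Y and Z,

q := (((k′+c) ∩ (X+Z)) + Y) ∩ (k+Z) = {x + fx − hf′x : x ∈ X},

s := (q+c) ∩ (X+Y) = Γ(f+f′).

So s belongs to U and is existentially definable from X, Y, k.

*Step 1: f + f′ is never zero.* Otherwise it is zero for all admissible triples, since they all generate isomorphic subalgebras.

Take pairwise orthogonal nonzero X₁, X₂, Y₁, Y₂ with join below 1, and diagonals kᵢ of Xᵢ and Yᵢ. Let d be a diagonal of k₁′ and k₂, and put k = k₁ ∨ d. The relative orthocomplement of k in X ∨ Y, where X = X₁∨X₂ and Y = Y₁∨Y₂, is k′ = d′ ∨ k₂′.

The join k ∨ X lies successively above k₁′, k₂ and X ∨ Y. The join k′ ∨ X lies successively above k₂, k₁′ and X ∨ Y. The same holds with Y in place of X. So k is a diagonal of X and Y.

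By assumption, changing the sign of the Y-coordinate exchanges k with k′ and k₂ with k₂′. Hence k′ ≥ k₂′ implies k ≥ k₂. But k ∧ k₂ = d ∧ k₂ = 0, a contradiction.

*Step 2: f + f′ is always bijective.* This is clear if 2 = 0, so let 2 be invertible.

Suppose the kernel X₀ = s ∩ X is nonzero. Then Y₀ = f(X₀) = (k+X₀) ∩ Y belongs to U. The graphs of f and f′ = −f on X₀ are orthogonal and sum to X₀ + Y₀. This gives an admissible triple contradicting Step 1.

Suppose instead that the image Y₀ = (s+X) ∩ Y is smaller than Y. Put X₀ = f⁻¹(Y₀) = f′⁻¹(Y₀) = (k+Y₀) ∩ X and e = X₀ + Y₀. Since (f−f′)x ≡ 2fx modulo Y₀, the bijection f − f′ maps X₀ onto Y₀. Hence e = (e∩k) + (e∩k′), so e commutes with X, Y and k.

Meeting X, Y, k with the nonzero element (X∨Y) ∧ ¬e gives an admissible triple whose maps are restrictions of f and f′. Their sum takes values in Y₀ ∩ ¬e = 0, again contradicting Step 1.

*Step 3.* The maps f + f′, f and f′ are bijective. So s is a complement of each of X, Y, k, k′ in [0, X∨Y]. These elements generate MO₃×2, which has an automorphism fixing X, Y, k and moving s. This contradicts the existential definability of s. ∎

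**Lemma 12.** *A non-Boolean variety of orthomodular lattices cannot have amalgamation.*

*Proof.* Suppose V does. Lemma 11 gives elements κ₀ < x and y with x ∧ y ≤ κ₀ and x ≤ κ₀ ∨ y. Put z = x ∧ ¬κ₀ ≠ 0.

Let u = x ∧ ¬y and v = ¬x ∧ y, and let g be the complement of the join of the four meets ±x ∧ ±y. After multiplying by 2×2, with κ₀ = x in the new coordinates, we may assume that u and v are nonzero. Add a diagonal d of u and v.

The element e = g ∨ u commutes with x, y and κ₀, because its complement is a join of elements below κ₀ or orthogonal to x. Put

a = x ∧ e,  κ = κ₀ ∧ e,  a* = (y∧g) ∨ d.

Then a and a* generate MO₂ in [0, g∨u∨v]. Also κ and z are orthogonal and lie below a. Meeting x ≤ κ₀ ∨ y with e gives z ≤ κ ∨ a*.

Now extend 2³ by diagonals m₁ of d₂, d₃ and m₂ of d₁, d₃. We have m₁ ∧ m₂ ≤ m₁ ∧ d₃ = 0 and m₁ ∧ ¬m₂ ≤ m₁ ∧ d₂ = 0. Likewise ¬m₁ ∧ m₂ = 0. So m₁ and m₂ generate MO₂ or MO₂×2.

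Amalgamate over this subalgebra with [0, g∨u∨v], multiplied by 2 if necessary, identifying m₁, m₂ with a, a*. This gives a spark. By Lemma 9, ≪ is not transitive in V. But ≪ is equality in orthomodular lattices. ∎

## 6 Interpolation for Extensions of Orthologic

**Theorem 1.** *For a nontrivial variety V of ortholattices, the following are equivalent:*

1. *V has strong amalgamation;*
2. *V has superamalgamation;*
3. *V is BA, WD or OL.*

*Any other nontrivial variety with amalgamation contains O₆ and has only distributive thin intervals.*

*Proof.* Proposition 1 gives (3) ⇒ (2), and (2) ⇒ (1) is immediate.

Let V have amalgamation. If O₆ ∉ V, then V is orthomodular, and V = BA by Lemma 12. By Lemma 4, both remaining assertions follow once we show that a rich V is WD or OL. Proposition 2 gives WD ⊆ V, so assume that the inclusion is strict.

Suppose first that every N ∈ V satisfies (Q). Write x ∼ y if, for all p, p ∧ x = 0 is equivalent to p ∧ y = 0. This relation respects meets. By (Q), for x ≤ y we have x ∼ y exactly when x ≪ y. If x ∼ y, then x∧y ≪ x and x∧y ≪ y. So ¬x ≪ ¬(x∧y) and ¬y ≪ ¬(x∧y), which gives ¬x ∼ ¬y.

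Thus ∼ is a congruence whose zero class is {0}, and N/∼ is orthomodular. A failure of Lemma 1(c) persists in this quotient. So the orthomodular members of V form a non-Boolean variety.

This variety has amalgamation: amalgamate in V and factor by ∼. The resulting maps are injective, because a homomorphism from an orthomodular lattice that sends only 0 to 0 is injective. This contradicts Lemma 12.

So (Q) fails in some member of V. Lemma 10 gives a spark, Lemma 9 gives a failure of transitivity, and Proposition 3 gives V = OL. ∎

**Example 1.** The word "strong" cannot be dropped from (1). The variety generated by O₆ is none of the three, and its members embed in powers of O₆ by Jónsson's lemma. It has amalgamation because O₆ is injective in it.

To see injectivity, compactness reduces us to extending a homomorphism A → O₆ with A ⊆ O₆ⁿ. By congruence distributivity, a surjection from A onto O₆ or 2 factors through a projection, and it then extends. A surjection onto a four-element Boolean subalgebra is a pair of homomorphisms to 2.

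**Corollary 1.** *Unless P = NP, OL is the only nontrivial variety of ortholattices that has strong amalgamation and whose valid inequalities are decidable in polynomial time.*

*Proof.* In BA and WD, t ≤ 0 is valid exactly when t is classically unsatisfiable. For OL, use the quadratic-time algorithm of [8]. ∎

Call two inequalities A and B *inconsistent* in V if no assignment in a nontrivial member satisfies both. Following [7], a *refutation-based interpolant* is an inequality in their shared variables that follows from A in V and is inconsistent with B.

**Theorem 2.** *A nontrivial variety V of ortholattices has refutation-based interpolants for all inconsistent pairs if and only if V ⊆ WD.*

*Proof.* Let V ⊆ WD. By Lemma 1(b), inconsistency in V is classical inconsistency. Let J be a classical interpolant. If A holds in a member of V, then every homomorphism to 2 sends J to 1, so J = 1 by Lemma 1(b). Thus 1 ≤ J is an interpolant.

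Conversely, take the pair shown to be inconsistent in [7]:

A: 1 ≤ (z∨¬y) ∧ (¬z∨¬y),  B: 1 ≤ (x∧y) ∨ (¬x∧y).

An inequality in y alone is equivalent to truth, inconsistency, y = 0, or y = 1. In 2, A has a solution with y = 0 and B has one with y = 1. So the interpolant must be y = 0. That A implies y = 0 is exactly Lemma 1(c). ∎

## 7 Further Related Work

The model for Theorem 1 is Maksimova's classification of the superintuitionistic logics with interpolation [10]. The corresponding result for lattices is due to Day and Ježek [5], building on the modular case of Grätzer, Jónsson and Lakser [6]. We use it to control thin intervals, but it does not govern how complementation interacts with different intervals.

The closest work is by Bruns and Harding [2]. They prove strong amalgamation for OL and show that amalgamation fails for orthomodular lattices and for modular ortholattices. They also show that it fails for non-Boolean varieties generated by orthomodular lattices of bounded height. The idea of obstructing amalgamation by two embeddings of MO₃, used at the end of Lemma 9, comes from their orthomodular counterexample. Proposition 1 adapts the usual completion of an amalgamated poset, which gives superamalgamation for OL [2, 11], by adding two-valued points.

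Pavičić and Megill [12] introduced weakly distributive ortholattices as non-Boolean models of classical tautologies. The reduction of ortholattice inequalities to lattice inequalities between clean terms is modelled on Bruns's analysis of free ortholattices [1].

## 8 Conclusion

Strong amalgamation leaves exactly two ways to strengthen orthologic consistently by equations: adopt all classical tautologies, or adopt all Boolean equations. Both restore refutation-based interpolation, and both make validity coNP-hard. We have not classified the varieties that have only ordinary amalgamation, although Theorem 1 confines them to those with distributive thin intervals. Interpolation for valid inequalities without additional axioms is a weaker property, and is also outside this classification.
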